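# The Price of Collinearity for Polynomial-Time Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inference on one coefficient of an $s$-sparse linear model with Gaussian design and $p>n$. The covariates have variance at most one, and the smallest eigenvalue of their covariance matrix is at least $1/\kappa$. When the outcome and the covariate of interest both depend on $s$ covariates and $s\log p=o(\sqrt n)$, an exponential-time estimator is known to be efficient for every $\kappa$. We give a polynomial-time estimator that is efficient when $s\sqrt\kappa\log p=o(\sqrt n)$. The standard guarantee for the de-biased lasso has $\kappa$ in place of $\sqrt\kappa$. Under an average-case hardness hypothesis for planted Label Cover, we prove that the new condition is sharp for $n^{1/3}\le s=o(\sqrt n/\log n)$: if $s\sqrt\kappa\log n/\sqrt n\to\infty$, then no polynomial-time estimator is $\sqrt n$-consistent for all polynomially large $p$. Under the same conditions, the same threshold governs the noise variance and the signal strength.

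## 1 Introduction

Confidence intervals for a single coefficient are now routinely computed in regressions with more covariates than observations. The model is

$$Y=X\beta+Z\gamma+\epsilon, \tag{1}$$

where $\beta$ is a scalar and $\gamma\in\mathbb R^p$ has at most $s$ non-zero entries. The usual tool is the de-biased lasso of Zhang & Zhang (2014), van de Geer, Bühlmann, Ritov & Dezeure (2014), and Javanmard & Montanari (2014). Its analysis needs a compatibility condition, which for a random design is usually derived from a lower bound $1/\kappa$ on the eigenvalues of the covariance matrix. The resulting bound on the bias is of order $s\kappa\log p/n$.

Law & Ritov (2019) asked whether inference really needs such a condition, and showed that statistically it does not. Their estimator attains the oracle variance for every covariance matrix, provided that both $Y$ and $X$ depend on $s=o(\sqrt n/\log p)$ columns of $Z$. However, it averages over all $\binom ps$ models, and their Metropolis–Hastings approximation comes with no bound on its running time. The question therefore remains for the procedures that can be run: how much collinearity can a polynomial-time method of inference tolerate?

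Existing lower bounds do not answer this. Those of Zhang, Wainwright & Jordan (2014) and Lin, Mirrokni & Woodruff (2026) apply to algorithms that must output a sparse vector, which a confidence interval need not do. Zhang, Wainwright & Jordan (2017) treat a particular class of penalized estimators. Buhai, Ding & Tiegel (2024) and Kelner, Koehler, Meka & Rohatgi (2024) give evidence against general algorithms when $n\ll s^2$, which is outside the ultra-sparse regime. Xie & Huang (2026) study computational barriers for linear functionals with general loadings. On the positive side, Chandrasekaran, Meka & Stavropoulos (2025) obtain polynomial-time prediction for ill-conditioned designs when the support of $\gamma$ is random.

We find that the dependence on $\kappa$ lies strictly between the two known guarantees.

| Procedure | Time | Sufficient for efficient inference |
|---|---|---|
| Exponential weighting | exponential in $s$ | $s\log p=o(\sqrt n)$ |
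| De-biased lasso | polynomial | $s\kappa\log p=o(\sqrt n)$ |
| This paper | polynomial | $s\sqrt\kappa\log p=o(\sqrt n)$ |

The last line holds for every support and every value of the coefficients, and the estimator knows neither $s$ nor $\kappa$.

Our main result is a converse. Suppose that a planted Label Cover problem is hard on average (hypothesis (H) below), and that $n^{1/3}\le s=o(\sqrt n/\log n)$. Then, for polynomially large $p$, the boundary of $\sqrt n$-consistent estimation in polynomial time is

$$s\sqrt\kappa\,\log n\asymp\sqrt n,$$

including the logarithm. So, under (H), some restriction on the design is necessary for polynomial-time inference in a regime where none is necessary statistically.

The same arguments apply to the noise variance and the signal strength. Under (H), they also show that the best polynomial-time rate for prediction is $\sqrt\kappa\,s\log n/n$ when $24\le\kappa\le s/\log n$ and $s^2\kappa\log n=o(n)$.

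### 1.1 Organization of the paper

Section 2 defines the estimators and lists the assumptions. Section 3 states the results. Section 4 deals with computation and describes the reduction behind the lower bound. Section 5 discusses what is left open, and Section 6.1 contains the proofs.

## 2 Model

We observe $n$ independent rows from (1), with $p>n$. Write $U=(X,Z)$, with columns $U_0=X,U_1,\dots,U_p$, and put $\theta=(\beta,\gamma)$ and $\xi=U\theta$. Besides $\beta$, we estimate the noise variance $\sigma_\epsilon^2$ and the signal strength $\sigma_\xi^2=n^{-1}\mathbb E\|\xi\|^2$.

### 2.1 Notation

All parameters may depend on $n$. Since they may do so arbitrarily, the asymptotic statements are uniform over the parameters that satisfy the assumptions. We write $\|\cdot\|$ for the Euclidean norm, $[k]=\{1,\dots,k\}$, and

$$\lambda\triangleq3\sqrt{\log p},\qquad \psi_n\triangleq\frac{s\sqrt\kappa\,\log p}{n}.$$

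An event holds *with high probability* if its probability tends to one.

An estimator is *polynomial-time* if a randomized algorithm computes it in time bounded by a fixed polynomial in $np$. As is customary in this literature (cf. Berthet & Rigollet (2013)), we allow Gaussian draws and ignore rounding. See Ma & Wu (2015) for the passage to finite precision.

### 2.2 Motivation and the Estimators

#### 2.2.1 Estimating $\beta$

The bias left after de-biasing is at most of order $\sqrt{\log p/n}$ times the $\ell_1$ error of the pilot estimator. The usual bound for the lasso allows an error of $\kappa\sqrt{\log p/n}$ per active coordinate. The standard error of a single coefficient, on the other hand, is only $\sqrt{\kappa/n}$. We therefore build a pilot that is accurate to this smaller scale, up to a factor $\sqrt{\log p}$, in all coordinates at once.

For $j=0,\dots,p$, let $v_j\in\mathbb R^n$ attain

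$$r_j\triangleq\min_{v:\,v^TU_j=1}\ \max\Big\{\|v\|,\ \lambda^{-1}\max_{l\ne j}|v^TU_l|\Big\}. \tag{2}$$

These are score vectors in the sense of Zhang & Zhang (2014) and Javanmard & Montanari (2014). We use them in place of the columns of $U$ in the Dantzig selector of Candès & Tao (2007):

$$\tilde\theta\in\arg\min\big\{\|b\|_1:\ |v_j^T(Y-Ub)|\le\lambda r_j\ \text{ for }j=0,\dots,p\big\}. \tag{3}$$

If (3) is infeasible, set $\tilde\theta=0$. The estimator of $\beta$ is

$$\hat\beta\triangleq\tilde\theta_0+v_0^T(Y-U\tilde\theta).$$

#### 2.2.2 Estimating $\sigma_\epsilon^2$ and $\sigma_\xi^2$

The pilot need not predict well, so we run a lasso centered at it:

$$\hat\theta\in\arg\min_b\Big\{\|Y-Ub\|^2+4\lambda\sqrt n\,\|b-\tilde\theta\|_1\Big\}. \tag{4}$$

Let $n\hat\sigma_\epsilon^2$ be the minimal value in (4), and set

$$\hat\xi\triangleq U\hat\theta,\qquad\hat\sigma_\xi^2\triangleq n^{-1}\|Y\|^2-\hat\sigma_\epsilon^2.$$

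### 2.3 Assumptions

The statistical assumptions are as follows.

**(A)** The rows of $U$ are independent $\mathcal N_{p+1}(0,\Sigma)$, with $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge1/\kappa$. The noise $\epsilon\sim\mathcal N_n(0,\sigma_\epsilon^2I_n)$ is independent of $U$.

**(B)** Write $X=Z\delta+\eta$, with $\eta\sim\mathcal N_n(0,\sigma_\eta^2I_n)$ independent of $Z$. Then $\sigma_\eta^2,\sigma_\epsilon^2\in[1/2,1]$ and $\sigma_\xi^2\le1$.

**(C)** $\|\gamma\|_0\le s$, where $s\ge1$.

**(D)** $\|\delta\|_0\le s$.

We let $\Theta_n(s,\kappa,C)$ be the set of all models that satisfy (A)–(D) and have $n<p\le n^C$.

The lower bound rests on the following testing problem.

**Definition 2.1 (Planted Label Cover).** There are $k$ vertices, each with $N$ possible labels. The input is an array of symbols $H_{ij}(x)\in[2k]$, indexed by ordered pairs of distinct vertices $i,j$ and labels $x\in[N]$.

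- Under the *null* law, the symbols are independent and uniform.
- Under the *planted* law, one draws a null array and independent uniform labels $x_1,\dots,x_k$. Then, for every $i<j$, one overwrites $H_{ji}(x_j)$ with $H_{ij}(x_i)$.

**(H)** No single randomized test, running in time polynomial in $kN$, has the following property: for every fixed integer $a\ge1$, when $N=k^a$ and $k$ is sufficiently large, its two error probabilities sum to at most $1/2$.

**Remark 2.2.** Join $(i,x)$ to $(j,y)$ when $H_{ij}(x)=H_{ji}(y)$. The planted labels then form a clique of size $k$ in a random graph on $k^{a+1}$ nodes. Searching for a clique on $2a+2$ of the vertices solves the problem in time about $N^{2a+2}$. Hypothesis (H) says only that the exponent cannot be made independent of $a$.

Planted problems of this kind were studied by Chlamtáč, Manurangsi, Moshkovitz & Vijayaraghavan (2017) and, in the form of planted non-expanding sets, by Applebaum, Barak & Wigderson (2010). The precise form of (H) is ours, and we do not know whether it follows from the planted clique conjecture. Proposition 3.7 gives evidence for it.

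**Remark 2.3.** The upper bounds use the eigenvalue condition in (A) mainly through $\max_j(\Sigma^{-1})_{jj}\le\kappa$, a bound on the variance inflation factors. In the other direction, (A) implies that the squared population compatibility constant is at least $1/\kappa$. Hence the lower bound also holds for the larger class defined by that constant.

## 3 Theoretical Results

Sections 3.1 and 3.2 contain the upper bounds, which do not use (H). Section 3.3 contains the lower bound.

### 3.1 Risk for Prediction

**Proposition 3.1.** *Assume (A), (B), (C), and $s^2\kappa\log p=o(n)$. There is an absolute constant $K$ such that, with high probability,*

$$\|\tilde\theta-\theta\|_1\le32\,s\lambda\sqrt{\kappa/n}$$

*and each of*

$$\frac1n\|\hat\xi-\xi\|^2,\qquad\Big|\hat\sigma_\epsilon^2-\frac1n\|\epsilon\|^2\Big|,\qquad\big|\hat\beta-\beta-v_0^T\epsilon\big|$$

*is at most $K\psi_n$.*

### 3.2 Inference in Polynomial Time

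**Theorem 3.2.** *Assume (A), (B), and (C). If $s\sqrt\kappa\log p=O(\sqrt n)$, then $\hat\beta$, $\hat\sigma_\epsilon^2$, and $\hat\sigma_\xi^2$ are $\sqrt n$-consistent. If $s\sqrt\kappa\log p=o(\sqrt n)$, then the following hold.*

*(i) We have*

$$\frac{\hat\beta-\beta}{\hat\sigma_\epsilon\|v_0\|}\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad n\|v_0\|^2\le\frac{1}{\sigma_\eta^2}+o_P(1).$$

*(ii) If (D) also holds, then $\sqrt n\,(\sigma_\eta/\sigma_\epsilon)(\hat\beta-\beta)\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

*(iii) We have $\sqrt n(\hat\sigma_\epsilon^2-\sigma_\epsilon^2)/(\sqrt2\sigma_\epsilon^2)\xrightarrow{\mathcal L}\mathcal N(0,1)$. If $\liminf\sigma_\xi>0$, then also*

$$\frac{\sqrt n(\hat\sigma_\xi^2-\sigma_\xi^2)}{\sqrt{2\sigma_\xi^4+4\sigma_\xi^2\sigma_\epsilon^2}}\xrightarrow{\mathcal L}\mathcal N(0,1).$$

These are the oracle variances that Law & Ritov (2019) obtain by exponential weighting. By (i), the interval $\hat\beta\pm z_{\alpha/2}\hat\sigma_\epsilon\|v_0\|$ is asymptotically valid and no longer than the oracle interval, even when $\delta$ is dense.

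### 3.3 Necessity of a Condition on the Design

In this section $s$ and $\kappa$ are integer sequences computable in time polynomial in $n$. The estimators are allowed to know them.

**Theorem 3.3.** *Assume (H). Suppose that $\kappa\ge24$ and $6\log n\le s\le\sqrt n$ for all large $n$, and put*

$$\psi_n^*\triangleq\frac{s\log n}{n}\sqrt{\kappa\wedge\frac{s}{\log n}}.$$

*Let $\tau$ be any one of $\beta$, $\sigma_\epsilon^2$, $\sigma_\xi^2$. For every polynomial-time estimator $\hat\tau$ there is a constant $C$ such that*

$$\limsup_{n\to\infty}\ \sup_{\Theta_n(s,\kappa,C)}\mathbb P\Big(|\hat\tau-\tau|\ge\frac{\psi_n^*}{1000}\Big)\ge\frac15.$$

*The same holds for every polynomial-time estimator $\hat\xi$ of $\xi$, with $n^{-1}\|\hat\xi-\xi\|^2$ in place of $|\hat\tau-\tau|$.*

Together with Theorem 3.2, this locates the threshold for inference.

**Corollary 3.4.** *Let $n^{1/3}\le s=o(\sqrt n/\log n)$, and let $\tau$ be any one of $\beta$, $\sigma_\epsilon^2$, $\sigma_\xi^2$.*

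*(i) If $s\sqrt\kappa\log n=O(\sqrt n)$, then there is a polynomial-time estimator of $\tau$ that is uniformly $\sqrt n$-consistent on $\Theta_n(s,\kappa,C)$ for every $C$.*

*(ii) If $s\sqrt\kappa\log n/\sqrt n\to\infty$ and (H) holds, then there is no such estimator. Nor is there a polynomial-time interval that has asymptotic coverage at least $0.9$ and length $O_P(n^{-1/2})$, uniformly on $\Theta_n(s,\kappa,C)$ for every $C$.*

**Remark 3.5.** For example, take $s\asymp n^{0.4}$ and ignore logarithms. The guarantee for the de-biased lasso ends at $\kappa=n^{0.1}$. Our estimator is efficient up to $\kappa=n^{0.2}$. Beyond that point, under (H), no polynomial-time estimator is $\sqrt n$-consistent, although exponential weighting remains efficient.

For prediction, the two bounds also match at small sparsities.

**Corollary 3.6.** *Assume (H), $24\le\kappa\le s/\log n$, and $s^2\kappa\log n=o(n)$. Then $\sqrt\kappa\,s\log n/n$ is the best rate, in probability, for $n^{-1}\|\hat\xi-\xi\|^2$ that a polynomial-time estimator can attain uniformly on $\Theta_n(s,\kappa,C)$ for every $C$.*

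Without a limit on time, the rate $s\log p/n$ is attainable (Raskutti, Wainwright & Yu (2011)). Corollary 3.6 places no restriction on the form of the predictor.

Finally, we check (H) against low-degree statistics, a standard proxy for efficient tests (cf. Kunisky, Wein & Bandeira (2019)). Say that $f(H)$ has *degree* $\ell$ if it is a sum of functions, each depending on at most $\ell$ entries of $H$.

**Proposition 3.7.** *Fix integers $a\ge2$ and $\ell<4(a-1)^2$, and let $N=k^a$. Uniformly over non-constant $f$ of degree $\ell$,*

$$\frac{|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|}{\sqrt{\operatorname{Var}_{\rm null}f}}\to0\qquad\text{as }k\to\infty.$$

Thus the degree must grow like $a^2$. This is the order of the number of entries that are read to verify the clique in Remark 2.2.

## 4 Computation

### 4.1 Estimation

The estimators require the $p+1$ second-order cone programs (2), the linear program (3), and the lasso (4). All of these can be solved to any inverse-polynomial accuracy in polynomial time. The only prior information they use is that $\sigma_\epsilon^2$ and the variances of the covariates are at most one.

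### 4.2 From Label Cover to Regression

We now turn an array $H$ into a data set $(X,Z,Y)$. Each label becomes a covariate, built as a signed sum of latent factors, and its symbols say which factors it loads on. Planted labels have matching symbols, so their loadings cancel when the covariates are added.

We then insert into every such covariate a few extra loadings that are correlated with the response. Within one covariate they are hidden among the other loadings. In the sum of the planted covariates, they are the only loadings that survive.

Let $s$ and $\kappa$ be as in Theorem 3.3, and set

$$n=\lfloor k^{1/3}\rfloor,\quad L=\log n,\quad D=\Big\lfloor\frac{\kappa L}{12}\wedge\frac s3\Big\rfloor,\quad\pi=\sqrt{\frac LD},\quad M=Nn^3,\quad p=sNM.$$

For large $k$,

$$L\le D\le s/3,\qquad D\ge(\kappa L\wedge s)/24,\qquad sD\le n. \tag{5}$$

Keep the first $s$ vertices. Draw an arc from each of them to the $D$ vertices that follow it cyclically, and call the set of arcs $E$. Each vertex has $D$ outgoing and $D$ incoming arcs, and no pair of vertices is joined twice. Let $m=|E|k$. Index the standard basis of $\mathbb R^m$ as $f_{e,v}$, for $e\in E$ and $v\in[k]$, and put $f_{e,0}=0$.

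A *record* at vertex $j$ is a pair $(h,g)$. Here $g\in\mathbb R$, and $h$ assigns a value $h_e\in\{0\}\cup[k]$ to each arc $e$ at $j$. The *loading vector* of the record is

$$\sum_{e\text{ leaves }j}f_{e,h_e}-\sum_{e\text{ enters }j}f_{e,h_e}.$$

Under the *reference law* $R_j$, all components of the record are independent and $g\sim\mathcal N(0,1)$. The value $h_e$ is zero with probability $1/2$ on incoming arcs and with probability $(1-\pi)/2$ on outgoing arcs. Otherwise it is uniform on $[k]$.

The reduction has four steps, each using fresh randomness.

1. Draw $\omega\sim\mathcal N_m(0,I_m)$. For each arc $e$, form the exponential weights
$$W_e(v)=\frac{\exp(\omega_{e,v})}{\sum_{v'\in[k]}\exp(\omega_{e,v'})},\qquad v\in[k].$$

2. For each $j\in[s]$ and $x\in[N]$, build a record at $j$. For an arc $e$ between $j$ and $j'$, set $h_e=H_{jj'}(x)$ if this symbol is at most $k$, and set $h_e=0$ otherwise. Next, on each *outgoing* arc with $h_e=0$, independently with probability $\pi$, replace $h_e$ by a draw from $W_e$. Finally, draw $g\sim\mathcal N(\sqrt L,1)$.

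3. Add $M-1$ independent records from $R_j$ to each record of Step 2, and shuffle each group of $M$ uniformly. There are now $p$ records. Let $\Gamma\in\mathbb R^{m\times p}$ collect their loading vectors, let $g\in\mathbb R^p$ collect their real components, and put
$$B=\begin{pmatrix}\Gamma\\ \sqrt L\,I_p\end{pmatrix},\qquad\bar\omega=\begin{pmatrix}\omega\\ g\end{pmatrix}.$$

4. Draw independent $X,Y\sim\mathcal N_n(0,I_n)$. Set $V=(X+Y)/\sqrt2$, $u=V/\|V\|$, and $\alpha=1\wedge(\|V\|/\sqrt{2n})$. Let $\omega^\circ\in\mathbb R^{m+p}$ and $G\in\mathbb R^{n\times(m+p)}$ have independent standard normal entries, and put
$$F=u\big(\alpha\bar\omega+\sqrt{1-\alpha^2}\,\omega^\circ\big)^T+(I_n-uu^T)G,\qquad Z=\frac{FB}{\sqrt{6D}}.$$

The running time is a fixed polynomial in $kN$. If $N=k^a$, then $n<p\le n^{8a+4}$ for large $k$.

## 5 Discussions

Whether inference needs a condition on the design depends on the computing time that is allowed. With unlimited time, no such condition is needed in the ultra-sparse regime. In polynomial time, under (H) and for $s\ge n^{1/3}$, collinearity acts as if it multiplied the sparsity by $\sqrt\kappa$.

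The results have three limitations.

First, the lower bound is conditional, and the exponent $C$ in it depends on the estimator. Some hardness assumption is to be expected, but a reduction from planted clique or from a lattice problem would be preferable to (H).

Second, we do not determine the threshold for inference when $s<n^{1/3}$. Theorem 3.2 still applies there. The reduction, however, uses a graph of degree about $\kappa\log n$ on $s$ vertices, and so it gains nothing from values of $\kappa$ above $s/\log n$.

Third, the upper bound needs control of the variance inflation factors, which is more than a compatibility condition on the true support. We do not know whether the square root can be attained under compatibility alone.

## 6 Appendix

### 6.1 Proof of Results

#### 6.1.1 Proof of the Upper Bounds

**Lemma 6.1.** *Assume (A), (B), and $\kappa\log p=o(n)$. With high probability,*

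$$\max_jr_j\le2\sqrt{\kappa/n},\qquad r_0\le\frac{1+o(1)}{\sigma_\eta\sqrt n}\le\frac2{\sqrt n}.$$

*Proof.* Let $\zeta_j=U_j-\mathbb E(U_j\mid U_{-j})$. This vector is independent of $U_{-j}$, and its entries are independent $\mathcal N(0,t_j^2)$, where $t_j^2=1/(\Sigma^{-1})_{jj}\ge1/\kappa$. Note that $t_0=\sigma_\eta$.

Given $\zeta_j$, the variables

$$\frac{\zeta_j^TU_l}{\|\zeta_j\|}\quad(l\ne j)\qquad\text{and}\qquad\frac{\zeta_j^T(U_j-\zeta_j)}{\|\zeta_j\|}$$

are centered normal with variance at most one. There are $(p+1)^2$ of them as $j$ varies, and each exceeds $\lambda$ in absolute value with probability at most $2p^{-9/2}$. By Gaussian concentration, we also have $\|\zeta_j\|\ge t_j(\sqrt n-1-\lambda)$ except with probability $p^{-9/2}$. So all of these bounds hold together with high probability.

On this event, since $\lambda\sqrt\kappa=o(\sqrt n)$,

$$\frac{\zeta_j^TU_j}{\|\zeta_j\|}\ge\|\zeta_j\|-\lambda\ge(1-o(1))\,t_j\sqrt n$$

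uniformly in $j$. The vector $v=\zeta_j/(\zeta_j^TU_j)$ is feasible in (2) and satisfies $|v^TU_l|\le\lambda\|v\|$ for $l\ne j$. Hence $r_j\le\|v\|\le(1+o(1))/(t_j\sqrt n)$. ∎

*Proof of Proposition 3.1.* We work on the event of Lemma 6.1 and put $\mu=\lambda\max_jr_j\le2\lambda\sqrt{\kappa/n}$. Then $s\mu=o(1)$. The $v_j$ depend only on $U$ and satisfy $\|v_j\|\le r_j$. So, with high probability, $|v_j^T\epsilon|\le\lambda r_j$ for all $j$, and $\theta$ is feasible in (3).

Let $\Delta=\tilde\theta-\theta$. We follow the usual argument under mutual coherence (cf. Lounici (2008)). Feasibility of both vectors gives $|v_j^TU\Delta|\le2\mu$. Since $v_j^TU_j=1$ and $|v_j^TU_l|\le\mu$ for $l\neq j$,

$$\|\Delta\|_\infty\le2\mu+\mu\|\Delta\|_1.$$

Let $S$ be the support of $\theta$. From $\|\tilde\theta\|_1\le\|\theta\|_1$ we get

$$\|\Delta\|_1\le2\|\Delta_S\|_1\le2(s+1)\|\Delta\|_\infty.$$

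Once $2(s+1)\mu\le1/2$, these two inequalities yield

$$\|\Delta\|_1\le8(s+1)\mu\le32\,s\lambda\sqrt{\kappa/n}. \tag{6}$$

Next, by the definition of $\hat\beta$,

$$|\hat\beta-\beta-v_0^T\epsilon|=\Big|\sum_{l\ge1}(v_0^TU_l)\Delta_l\Big|\le\lambda r_0\|\Delta\|_1.$$

By Lemma 6.1 and (6), this is at most a constant multiple of $\psi_n$.

Finally, conditioning on $\epsilon$ shows that $\|U^T\epsilon\|_\infty\le\lambda\|\epsilon\|\le2\lambda\sqrt n$ with high probability. Expand the square in (4) and use $\|b-\theta\|_1\le\|b-\tilde\theta\|_1+\|\Delta\|_1$. The objective at any $b$ is then at least

$$\|\epsilon\|^2+\|U(b-\theta)\|^2-4\lambda\sqrt n\|\Delta\|_1.$$

At $b=\theta$ it equals $\|\epsilon\|^2+4\lambda\sqrt n\|\Delta\|_1$. Therefore

$$\big|n\hat\sigma_\epsilon^2-\|\epsilon\|^2\big|\le4\lambda\sqrt n\|\Delta\|_1,\qquad\|\hat\xi-\xi\|^2\le8\lambda\sqrt n\|\Delta\|_1,$$

and (6) completes the proof. ∎

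*Proof of Theorem 3.2.* The condition $\sqrt n\psi_n=O(1)$ implies $s^2\kappa\log p=O(n/\log p)=o(n)$, so Proposition 3.1 applies.

The variable $v_0^T\epsilon/(\sigma_\epsilon\|v_0\|)$ is exactly standard normal. Since $v_0^TX=1$, with high probability

$$\frac1{2\sqrt n}\le\frac1{\|X\|}\le\|v_0\|\le r_0\le\frac{1+o(1)}{\sigma_\eta\sqrt n}.$$

Together with Proposition 3.1, this gives the $\sqrt n$-consistency of $\hat\beta$, and also (i) when $\sqrt n\psi_n\to0$.

For (ii), assumptions (A) and (D) give $\|\delta\|^2\le\kappa$ and hence $\|\delta\|_1\le\sqrt{s\kappa}$. Thus

$$1=v_0^T\eta+v_0^TZ\delta\le\|v_0\|\|\eta\|+\lambda r_0\sqrt{s\kappa}=\|v_0\|\|\eta\|+o_P(1).$$

It follows that $\sqrt n\sigma_\eta\|v_0\|\to1$ in probability, which proves (ii).

For the variances, Proposition 3.1 gives

$$\hat\sigma_\epsilon^2=\frac1n\sum_i\epsilon_i^2+O_P(\psi_n),\qquad\hat\sigma_\xi^2=\frac1n\sum_i(\xi_i^2+2\xi_i\epsilon_i)+O_P(\psi_n).$$

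In each sum the terms are independent with bounded moments. Their means are $\sigma_\epsilon^2$ and $\sigma_\xi^2$, and their variances are $2\sigma_\epsilon^4$ and $2\sigma_\xi^4+4\sigma_\xi^2\sigma_\epsilon^2$. Chebyshev's inequality and Lyapunov's central limit theorem give the remaining claims. ∎

#### 6.1.2 Proof of the Lower Bound

The first lemma identifies the law produced by Steps 1–3.

**Lemma 6.2.** *Under either law of $H$, the pair $(\Gamma,\bar\omega)$ is within $o(1)$ in total variation of the corresponding marginal of a triple $(\Gamma,w,\bar\omega)$ in which the columns of $\Gamma$ are loading vectors and*

$$\bar\omega\mid(\Gamma,w)\sim\mathcal N_{m+p}(Bw,I_{m+p}). \tag{7}$$

*Under the null law, $w=0$. Under the planted law, $w\in\{0,1\}^p$ has exactly $s$ ones, and $\|\Gamma w\|^2\sim\mathrm{Binomial}(sD,\pi/2)$.*

*Proof.* Call a record of Step 2 *ordinary* unless $H$ is planted and $x=x_j$. In the planted case, we condition on $x_1,\dots,x_k$ throughout.

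*Ordinary records.* Given $\omega$, the ordinary records are independent of one another and of the planted records. Let $P_j$ be the conditional law of an ordinary record at $j$. It is a product law, and it agrees with $R_j$ on incoming arcs. On an outgoing arc $e$, the two laws give the same mass to zero. To $v\in[k]$ they give the masses

$$\frac1{2k}+\frac\pi2W_e(v)\qquad\text{and}\qquad\frac{1+\pi}{2k},$$

respectively. The $\chi^2$-divergence for this component is therefore

$$\frac{\pi^2}{2(1+\pi)}\Big(k\sum_vW_e(v)^2-1\Big). \tag{8}$$

Now

$$k\sum_vW_e(v)^2=\frac{k^{-1}\sum_v\exp(2\omega_{e,v})}{\big(k^{-1}\sum_v\exp(\omega_{e,v})\big)^2},$$

and the two averages have means $\exp(2)$ and $\exp(1/2)$. Since $\exp(1)<3$, Chebyshev's inequality shows that the ratio exceeds $3$ with probability $O(1/k)$. There are at most $n$ arcs. So, with high probability, (8) is at most $\pi^2$ for all of them.

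The real component contributes a factor $\exp(L)=n$ to $1+\chi^2$. On the event just described, therefore,

$$1+\chi^2(P_j\|R_j)\le n(1+\pi^2)^D\le n\exp(D\pi^2)=n^2.$$

Consider a shuffled group $(c_1,\dots,c_M)$ that contains one ordinary record. Its likelihood ratio with respect to $R_j^{\otimes M}$ is $M^{-1}\sum_i(dP_j/dR_j)(c_i)$. Its $\chi^2$-divergence from $R_j^{\otimes M}$ is thus $\chi^2(P_j\|R_j)/M\le n^2/M$.

The Kullback–Leibler divergence is at most the $\chi^2$-divergence, and it adds over the groups, of which there are at most $sN$. The total is at most $sNn^2/M=s/n=o(1)$. By Pinsker's inequality, we may replace every such group by $M$ reference records independent of $\omega$, at a cost of $o(1)$ in total variation. Under the null law this proves the lemma.

*Planted records.* Let $w$ indicate the positions of the $s$ planted records. On an arc $e$, the planted records at its two ends start from the same symbol, and these symbols are independent and uniform across arcs.

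Let $I_e$ indicate that this symbol exceeds $k$ and that the record at the tail of $e$ then receives a replacement value, which we call $V_e$. The $I_e$ are independent $\mathrm{Bernoulli}(\pi/2)$ variables. They and the common symbols are independent of $\omega$.

If $I_e=0$, the contributions of the two ends of $e$ to $\Gamma w$ cancel. Hence

$$\Gamma w=\sum_{e:\,I_e=1}f_{e,V_e},\qquad\|\Gamma w\|^2=\sum_eI_e.$$

Condition on the common symbols and on the $I_e$. The arcs are then independent. If $I_e=0$, the block $\omega_e=(\omega_{e,v})_{v\in[k]}$ is standard normal. If $I_e=1$, the pair $(\omega_e,V_e)$ has density $W_e(v)$ with respect to the product of the standard normal law and counting measure.

In the second case, compare this with the law under which $V_e$ is uniform and $\omega_e$ is standard normal, shifted by one in coordinate $V_e$. That law has density

$$\frac1k\exp\big(\omega_{e,v}-\tfrac12\big)=W_e(v)\,\Lambda_e,\qquad\Lambda_e=\frac1k\sum_{v'}\exp\big(\omega_{e,v'}-\tfrac12\big).$$

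The total variation distance between the two laws is $\frac12\mathbb E|\Lambda_e-1|\le k^{-1/2}$. We switch to the second law on every arc with $I_e=1$, at a total cost of at most $nk^{-1/2}\le n^{-1/2}$.

After both replacements, condition on $w$ and on the discrete components of all records. Then $\omega\sim\mathcal N_m(\Gamma w,I_m)$ and, independently, $g\sim\mathcal N_p(\sqrt Lw,I_p)$. This is (7). ∎

The second lemma shows that Step 4 yields a model in our class. The device of giving $X$ and $Y$ the same sparse association with $Z$, while keeping their joint law fixed, comes from minimax lower bounds such as that of Cai & Guo (2017).

**Lemma 6.3.** *Fix a matrix $\Gamma$ of loading vectors and a vector $w$ with $\|w\|_0\le s$, and suppose that $\rho\triangleq\|Bw\|^2/(2n)\le1$. Let $\bar\omega\sim\mathcal N(Bw,I)$. Then the output of Step 4 is within $\mathbb P(\chi_n^2>2n)$ in total variation of a sample from a model that satisfies (A)–(D), with*

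$$-\beta=1-\sigma_\epsilon^2=\sigma_\xi^2=\frac{\rho}{2+\rho}. \tag{9}$$

*Proof.* Given $(X,Y)$, the matrix $F-\alpha u(Bw)^T$ has independent standard normal entries. If $\|V\|^2\le2n$, then $\alpha u=V/\sqrt{2n}$. So, up to the stated error, the rows of $(X,Y,F)$ are independent and identically distributed centered Gaussian vectors.

For the rest of this proof, $X,Y,V,F,Z$ refer to a single row, with $F$ and $Z$ written as columns. Then

$$F=\frac{V}{\sqrt{2n}}\,Bw+G',\qquad Z=\frac{B^TF}{\sqrt{6D}},$$

where $G'$ is standard normal and independent of $(X,Y)$.

*Regression coefficients.* Gaussian conditioning gives

$$\mathbb E(V\mid F)=\frac{(Bw)^TF}{(1+\rho)\sqrt{2n}}=\frac{\sqrt{6D}\;w^TZ}{(1+\rho)\sqrt{2n}},\qquad\operatorname{Var}(V\mid F)=\frac1{1+\rho}.$$

This conditional law depends on $F$ only through $Z$, so it is also the conditional law of $V$ given $Z$.

The variable $V'=(X-Y)/\sqrt2$ is standard normal and independent of $(V,Z)$. Since $X=(V+V')/\sqrt2$ and $Y=(V-V')/\sqrt2$, we have $\mathbb E(X\mid Z)=\mathbb E(Y\mid Z)=\delta^TZ$, with $\delta$ a multiple of $w$. Moreover,

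$$\operatorname{Var}(X\mid Z)=\operatorname{Var}(Y\mid Z)=\frac{2+\rho}{2(1+\rho)},\qquad\operatorname{Cov}(X,Y\mid Z)=-\frac{\rho}{2(1+\rho)}.$$

It follows that

$$\beta=-\frac\rho{2+\rho},\qquad\gamma=(1-\beta)\delta,\qquad\sigma_\eta^2=\frac{2+\rho}{2(1+\rho)},\qquad\sigma_\epsilon^2=(1-\beta^2)\sigma_\eta^2=\frac2{2+\rho}.$$

As $\operatorname{Var}(Y)=1$, we also have $\sigma_\xi^2=1-\sigma_\epsilon^2$. This proves (9), (B), (C), and (D).

*Covariance matrix.* We have $\operatorname{Var}(X)=1$. Each column of $B$ has squared norm at most $2D+L\le3D$, and $\operatorname{Var}(F)\preceq(1+\rho)I\preceq2I$. Hence each coordinate of $Z$ has variance at most one.

For the smallest eigenvalue, let $c_0\in\mathbb R$ and $c\in\mathbb R^p$. Conditioning on $Z$ gives

$$\operatorname{Var}(c_0X+c^TZ)\ge c_0^2\sigma_\eta^2\ge\frac{c_0^2}2.$$

Conditioning instead on $(X,Y)$ gives

$$\operatorname{Var}(c_0X+c^TZ)\ge\frac{\|Bc\|^2}{6D}\ge\frac{L\|c\|^2}{6D}.$$

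Averaging the two bounds and using $L\le D\le\kappa L/12$, we get $\lambda_{\min}(\Sigma)\ge L/(12D)\ge1/\kappa$. This proves (A). ∎

*Proof of Theorem 3.3.* Consider the triple of Lemma 6.2 in the planted case. The binomial variable $\|\Gamma w\|^2$ has mean $s\sqrt{DL}/2\to\infty$. So it lies in $[s\sqrt{DL}/4,\ s\sqrt{DL}]$ with high probability. On this event, since $\|Bw\|^2=\|\Gamma w\|^2+sL$, the relations (5) give

$$\frac{\psi_n^*}{40}\le\frac{s\sqrt{DL}}{8n}\le\rho\le\frac{s\sqrt{DL}}{n}\le\frac{s^2}n\le1.$$

Let $N=k^a$. By Lemmas 6.2 and 6.3, the output of the reduction is within $o(1)$ in total variation of a mixture of models from $\Theta_n(s,\kappa,8a+4)$. The mixture has the following form.

- If $H$ is null, every model in it has $\beta=\sigma_\xi^2=0$ and $\sigma_\epsilon^2=1$. Let $\tau_0$ be the corresponding value of $\tau$.
- If $H$ is planted, every model in it has $|\tau-\tau_0|=\sigma_\xi^2\ge\rho/3\ge\psi_n^*/120$.

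Suppose that a polynomial-time estimator $\hat\tau$ violates the conclusion for every $C$. Run the reduction, and declare $H$ planted when $|\hat\tau-\tau_0|\ge\psi_n^*/1000$. This is a single test whose running time is a fixed polynomial in $kN$. For every fixed $a$, each of its two error probabilities is at most $1/5+o(1)$. This contradicts (H).

For prediction, declare $H$ planted when $n^{-1}\|\hat\xi\|^2\ge\psi_n^*/1000$. In the null models $\xi=0$. In the planted models $\|\xi\|^2/\sigma_\xi^2\sim\chi_n^2$, so $n^{-1}\|\xi\|^2\ge\psi_n^*/240$ with high probability. Since $240^{-1/2}>2\cdot1000^{-1/2}$, the triangle inequality gives the same error bounds, and again (H) fails. ∎

*Proof of Corollaries 3.4 and 3.6.* Corollary 3.4(i) follows from Theorem 3.2, because $\log p\le C\log n$. Under the conditions of (ii), we have $\kappa\to\infty$ and

$$\sqrt n\,\psi_n^*=\frac{s\sqrt\kappa\log n}{\sqrt n}\wedge\sqrt{\frac{s^3\log n}{n}}\to\infty.$$

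Theorem 3.3 therefore excludes $\sqrt n$-consistency. For an interval, apply the theorem to its midpoint.

Under the conditions of Corollary 3.6, we have $\psi_n^*=\sqrt\kappa\,s\log n/n$ and $\psi_n\le C\psi_n^*$. The claim follows from Proposition 3.1 and Theorem 3.3. ∎

#### 6.1.3 Proof of the Low-Degree Bound

*Proof of Proposition 3.7.* Put $\phi_{ij}(x,y)=2k\,\mathbf 1\{H_{ij}(x)=H_{ji}(y)\}-1$. The likelihood ratio of the planted law to the null law is

$$N^{-k}\sum_{x\in[N]^k}\prod_{i<j}\big(1+\phi_{ij}(x_i,x_j)\big)=\sum_{T}N^{-|V(T)|}\sum_{x\in[N]^{V(T)}}\ \prod_{ij\in T}\phi_{ij}(x_i,x_j).$$

Here $T$ ranges over sets of edges on $[k]$, and $V(T)$ is the set of their endpoints.

Each product on the right depends on $2|T|$ entries of $H$. Under the null law, it has mean zero when any one of these entries is integrated out. Distinct pairs $(T,x)$ use distinct sets of entries. The products are therefore mutually orthogonal, and those with $2|T|>\ell$ are orthogonal to every function of degree $\ell$. Each product has second moment $(2k-1)^{|T|}$.

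By the Cauchy–Schwarz inequality, the square of the ratio in the proposition is at most

$$\sum_{1\le|T|\le\ell/2}N^{-|V(T)|}(2k)^{|T|}.$$

If $|V(T)|=t$, then $|T|\le\min(t^2/2,\ \ell/2)\le t\sqrt\ell/2$. There are $O(k^t)$ such sets $T$, and $2\le t\le\ell$. The sum is thus of order at most

$$\sum_{t=2}^{\ell}k^{t(1-a+\sqrt\ell/2)},$$

which tends to zero because $\sqrt\ell<2(a-1)$. ∎
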